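# Sharp Stepsize Thresholds for the Inexact Stochastic Proximal Point Algorithm under Quadratic Growth without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Bao, Sun and Yuan analyzed the inexact stochastic proximal point algorithm (isPPA) with stepsizes $\alpha_k=\alpha_0k^{-\beta}$ under global quadratic growth. For $0<\beta<1$ they bound the expected squared distance to the solution set by $\mathcal O(k^{-\beta})$, on the event that the iterates stay bounded. We determine how far this restriction can be removed.

For finite sums of real-valued convex functions with global quadratic growth, we find the worst-case exponent of the mean squared distance. The result covers every $\beta\in[0,1)$, every fixed minibatch size, and every subproblem tolerance $\gamma\alpha_k^p$ with $p\ge3/2$. With exact subproblems the exponent is $\max\{-\beta,1-4\beta\}$. Thus the rate $\mathcal O(k^{-\beta})$ holds on all such problems exactly when $\beta\ge1/3$, and mean-square convergence holds exactly when $\beta\ge1/4$. For the tolerance $\gamma\alpha_k^{3/2}$ with $\gamma>0$, the thresholds become $1/2$ and $4/9$.

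Countable sample spaces behave differently. For every stepsize sequence that is not square summable, we construct a problem in $\mathbb R^3$ that satisfies the assumptions of Zhu et al. and on which the distance of the exact iterates to the solution set tends to infinity almost surely.

## 1 Introduction

We study the stochastic composite problem

$$\min_{x\in\mathbb R^d}\ \phi(x)\triangleq F(x)+r(x),\qquad F(x)\triangleq\mathbb E_{s\sim P}[f(x;s)],\tag{ComOpt}$$

with convex data and solution set $\mathcal X^*$. We call it a *finite sum* when the sample space is finite. At each iteration, isPPA draws a minibatch and approximately evaluates the proximal mapping of the sampled objective.

### 1.1 Motivation and Related Works

A main attraction of stochastic proximal methods is that they tolerate rapidly growing component functions. Their basic convergence and stability theory uses square summable stepsizes (Bertsekas, 2011; Bianchi, 2016; Asi & Duchi, 2019).

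Rates for the distance to $\mathcal X^*$ have required more structure. Examples include strongly convex components (Richtárik et al., 2024), growth of the averaged Moreau envelopes (Patrascu, 2021), and Lipschitz-type conditions (Pischke & Powell, 2026). For objective values, Yuan & Li (2023) combine quadratic growth with smoothness, and Vaidyan et al. (2026) give last-iterate bounds for convex finite sums.

The closest work is Zhu et al. (2025), where the components need only be *locally* Lipschitz and quadratic growth is imposed only on $\phi$. Their Theorems 2.3 and 2.4 cover constant stepsizes and all $\beta\in(0,1]$, but are stated on the event $\sup_k\|x_k\|<\infty$. Their stability theorem guarantees this event only for $\beta>1/2$.

When $\mathcal X^*$ is unbounded, the iterates may wander along it, so the event can fail. One might still expect global quadratic growth to keep them close to $\mathcal X^*$. We show that for finite sums this is true down to a threshold on $\beta$ and false below it.

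Nguyen et al. (2026) give a divergence example for stepsizes that are not square summable. It concerns explicit stochastic approximation with multiplicative noise. Our examples concern proximal steps on convex components whose subgradients are uniformly bounded on $\mathcal X^*$.

### 1.2 Contributions

- For real-valued convex finite sums with global quadratic growth, we prove a last-iterate bound with no boundedness hypothesis and no global Lipschitz or smoothness constant (Theorem 2.2).
- We show that its exponent is optimal for every fixed minibatch size (Theorem 3.1). For minibatch size one, two components in $\mathbb R^6$ suffice. The examples depend on the algorithm's parameters and come arbitrarily close to the exponent.
- We show that square summability cannot be weakened at all for general sample spaces, even with exact subproblems (Theorem 3.3).

Table 1 lists the resulting thresholds for exact subproblems and for the two tolerances used by Zhu et al. To our knowledge, these thresholds are new.

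**Table 1.** Necessary and sufficient conditions on $\beta\in[0,1)$ for each guarantee to hold on all finite sums satisfying Assumptions 1–4. Here $\gamma>0$.

| Tolerance $\epsilon_k$ | $\mathbb E\operatorname{dist}(x_k,\mathcal X^*)^2=\mathcal O(k^{-\beta})$ | $\mathbb E\operatorname{dist}(x_k,\mathcal X^*)^2\to0$ |
|---|---|---|
| $0$ | $\beta\ge1/3$ | $\beta\ge1/4$ |
| $\gamma\alpha_k^2$ | $\beta\ge2/5$ | $\beta\ge1/3$ |
| $\gamma\alpha_k^{3/2}$ | $\beta\ge1/2$ | $\beta\ge4/9$ |

### 1.3 Notations and Basic Assumptions

The norm $\|\cdot\|$ is Euclidean and $(a)_+\triangleq\max\{a,0\}$. We write $\varphi(\cdot;s)\triangleq f(\cdot;s)+r$ and $\phi^*\triangleq\min\phi$.

**Assumption 1.** *The functions $f(\cdot;s)$, $F$ and $r$ are real-valued and convex.*

**Assumption 2.** *The set $\mathcal X^*$ is nonempty, and $\mathbb E\|\varphi'(x^*;s)\|^2$ is bounded uniformly over $x^*\in\mathcal X^*$ and measurable selections $\varphi'(x^*;s)\in\partial\varphi(x^*;s)$.*

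**Assumption 3.** *On each bounded set, $f(\cdot;s)$ has a Lipschitz constant with finite second moment.*

**Assumption 4.** *For some $c_1>0$, we have $\phi(x)\ge\phi^*+c_1\operatorname{dist}(x,\mathcal X^*)^2$ for all $x$.*

**Remark 1.1.** These are Assumptions 1–4 of Zhu et al., specialized to real-valued convex data. Their condition on exchanging expectation and subdifferential is then automatic (Bertsekas, 1973). For finite sums, Assumption 3 follows from Assumption 1.

**The algorithm.** Fix a deterministic point $x_1$ and a minibatch size $m$. Iteration $k$ draws $m$ independent samples from $P$ and forms the average $\overline\varphi_k$ of the corresponding functions $\varphi(\cdot;s)$. The exact update is $\tilde x_{k+1}\triangleq\operatorname{prox}_{\alpha_k\overline\varphi_k}(x_k)$.

A *run* of isPPA is a sequence in which $x_{k+1}$ is a function of the first $k$ minibatches and

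$$\|x_{k+1}-\tilde x_{k+1}\|\le\epsilon_k.\tag{SCA}$$

This is the weakest of the three stopping criteria of Zhu et al. The strongest is

$$\operatorname{dist}\big(0,\ \alpha_k\partial\overline\varphi_k(x_{k+1})+x_{k+1}-x_k\big)\le\epsilon_k.\tag{SCC}$$

Our upper bounds use (SCA) and our examples satisfy (SCC), so the results apply to all three criteria. We write $\mathbb E_k$ for the expectation given the first $k-1$ minibatches.

## 2 Analysis of isPPA on Finite Sums

Unless stated otherwise, the parameters are

$$\alpha_k=\alpha_0k^{-\beta},\qquad\epsilon_k=\gamma\alpha_k^p,\qquad\alpha_0>0,\quad\beta\in[0,1),\quad\gamma\ge0,\quad p\ge\tfrac32.\tag{2.1}$$

Define

$$\nu\triangleq\max\Big\{\frac\beta2,\ \frac12-\beta,\ 1-p\beta\Big\},\tag{2.2}$$

$$\chi\triangleq\max\big\{-\beta,\ \ 1-4\beta,\ \ 2-2(p+1)\beta,\ \ \min\{2-2p\beta,\ 4-6p\beta\}\big\}.\tag{2.3}$$

**When $\gamma=0$, the entries involving $p$ are omitted from both maxima.** In all cases $\nu>0$ and $\chi\ge2\nu-2\beta\ge-\beta$.

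Constants in this section may depend on the problem, $x_1$, $m$ and the parameters in (2.1). They do not depend on the run.

### 2.1 Growth of the Iterates

The following estimate takes the place of boundedness.

**Proposition 2.1.** *Consider a finite sum satisfying Assumption 1, and fix $x^*\in\mathcal X^*$. There is a constant $C$ such that every run with parameters (2.1) satisfies*

$$\mathbb P\Big\{\max_{k\le K}\|x_k-x^*\|\ge uK^\nu\Big\}\le Ce^{-u}\qquad\text{for all }K\ge1,\ u\ge0.$$

### 2.2 Convergence Rate in the Squared Distance to the Solution Set

**Theorem 2.2.** *Consider a finite sum with $\mathcal X^*\ne\emptyset$ satisfying Assumptions 1 and 4. For every minibatch size and every run with parameters (2.1), the following assertions hold:*

*(i) $\mathbb E[\operatorname{dist}(x_k,\mathcal X^*)^2]=\mathcal O(k^\chi)$.*

*(ii) If $\chi\le0$, then $\mathbb E[\operatorname{dist}(x_k,\mathcal X^*)^2]\to0$.*

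Both results are proved in Appendix A.

**Relationship with prior work.** A direct use of the local Lipschitz constant cannot give Theorem 2.2, because that constant may grow arbitrarily fast with $\|x_k\|$. We instead shrink $x_k$ slightly toward a fixed solution. This requires bounds on the components only on one fixed ball, and costs a factor $\|x_k\|$ in the resulting error bound. The shrinking idea comes from the error bound of Robinson (1975) for convex inequalities.

### 2.3 Convergence Rate in the KKT Residual

Under Assumptions 1 and 4,

$$\frac{c_1}{1+c_1}\operatorname{dist}(x,\mathcal X^*)\le\|x-\operatorname{prox}_\phi(x)\|\le2\operatorname{dist}(x,\mathcal X^*).$$

The second inequality is Lemma 2.6 of Zhu et al. For the first, let $\hat x=\operatorname{prox}_\phi(x)$. Since $x-\hat x\in\partial\phi(\hat x)$,

$$c_1\operatorname{dist}(\hat x,\mathcal X^*)^2\le\phi(\hat x)-\phi^*\le\|x-\hat x\|\operatorname{dist}(\hat x,\mathcal X^*),$$

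and the triangle inequality finishes the argument. Hence all our exponents and thresholds also hold for the squared Karush–Kuhn–Tucker (KKT) residual.

## 3 Lower Bounds of Convergence Rate

When $\chi=-\beta$, the exponent in Theorem 2.2 is attained on quadratic problems (Zhu et al., 2025, Proposition 3.1). The next theorem covers all other cases.

**Theorem 3.1.** *Fix $m\ge1$ and parameters (2.1) with $\chi>-\beta$. Let $\chi'<\chi$ and $\delta\in(0,1)$. There are a finite sum satisfying Assumptions 1–4, with $2m$ equally likely components and dimension at most $4m+2$, and a run satisfying (SCC), such that*

$$\mathbb P\big\{\operatorname{dist}(x_k,\mathcal X^*)^2\ge k^{\chi'}\text{ for all sufficiently large }k\big\}\ge1-\delta.$$

**Corollary 3.2.** *Fix $m\ge1$ and parameters (2.1). Consider all runs on all finite sums satisfying Assumptions 1–4, in all dimensions.*

*(i) The bound $\mathbb E[\operatorname{dist}(x_k,\mathcal X^*)^2]=\mathcal O(k^{-\beta})$ always holds if and only if*

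$$\beta\ge\max\Big\{\frac13,\ \frac2{2p+1}\Big\}.$$

*(ii) The convergence $\mathbb E[\operatorname{dist}(x_k,\mathcal X^*)^2]\to0$ always holds if and only if*

$$\beta\ge\max\Big\{\frac14,\ \frac1{p+1},\ \frac2{3p}\Big\}.$$

*Entries involving $p$ are omitted when $\gamma=0$.*

**How the main example works.** The components contain steep penalties whose average enforces quadratic growth. Any $m$ of these penalties can be made to vanish together by a displacement of size about $\alpha_k$ in an auxiliary variable. The algorithm performs this displacement at every step, so it never feels the penalties.

The displacement is multiplied by a coefficient of size about $\|x_k\|$. It therefore hides a distance of about $\alpha_k\|x_k\|$ from $\mathcal X^*$. In the exact case $\|x_k\|$ is about $k^{1/2-\beta}$, which gives the squared distance $k^{1-4\beta}$. The geometry is related to the gap between bounded and global linear regularity of convex sets (Bauschke & Borwein, 1996).

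Infinite sample spaces allow a stronger conclusion.

**Theorem 3.3.** *Let $m\ge1$ and let $\{\alpha_k\}$ be any positive sequence with $\sum_k\alpha_k^2=\infty$. There is a problem on $\mathbb R^3$ with a countable sample space, satisfying Assumptions 1–4, on which the exact run started at the solution $x_1=0$ satisfies*

$$\operatorname{dist}(x_k,\mathcal X^*)\to\infty\quad\text{almost surely}.$$

*If $\alpha_k=\alpha_0k^{-\beta}$ with $\beta\in[0,1/2)$, then $\operatorname{dist}(x_k,\mathcal X^*)^2\ge k^{1-2\beta-o(1)}$ almost surely.*

**Tightness of square summability.** Theorem 2.2 of Zhu et al. gives almost sure convergence of the exact iterates to a solution under Assumptions 1–3, provided $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Theorem 3.3 shows that the last condition is necessary for a guarantee on this class. It remains necessary if one adds global quadratic growth and asks only that the distance to $\mathcal X^*$ stay bounded.

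The results of this section are proved in Appendix B. The iterates are unbounded on the events where our lower bounds hold, so there is no conflict with the conditional statements of Zhu et al.

## 4 Conclusion

For real-valued convex finite sums with global quadratic growth and parameters (2.1), the worst-case exponent of isPPA is $\chi$. This identifies exactly when the boundedness restriction can be dropped from the rate $\mathcal O(k^{-\beta})$. For general sample spaces, quadratic growth does not compensate for a lack of square summability.

Our examples have unbounded, nonpolyhedral solution sets, and they make no claim about special models such as the Lasso. We have not treated $\beta=1$ or extended-valued regularizers, and we do not determine the exponent in each fixed dimension.

## A Proofs for the Results in Section 2

Translate so that $x^*=0$, and subtract constants so that $\varphi(0;s)=0$ for every $s$. Index the finitely many possible minibatches by $i$. Let $\pi_i>0$ be their probabilities and put $\pi\triangleq\min_i\pi_i$.

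Since $0\in\partial\phi(0)$, the sum rule provides subgradients $\xi_i$ of the minibatch objectives at $0$ with $\sum_i\pi_i\xi_i=0$. Write the $i$th minibatch objective as $\langle\xi_i,\cdot\rangle+h_i$. Then $h_i\ge0$ and $\sum_i\pi_ih_i=\phi$, so every $h_i$ vanishes on $\mathcal X^*$. Set $b\triangleq\max_i\|\xi_i\|$.

For a point $x$ and a stepsize $\alpha$, define

$$y_i\triangleq\operatorname{prox}_{\alpha h_i}(x-\alpha\xi_i),\qquad D_i\triangleq2\alpha h_i(y_i)+\|y_i-x+\alpha\xi_i\|^2.$$

The point $y_i$ is the exact update for minibatch $i$. Strong convexity of the subproblem gives

$$\|y_i-a\|^2\le\|x-\alpha\xi_i-a\|^2-D_i\qquad\text{for all }a\in\mathcal X^*.\tag{A.1}$$

### A.1 Proof of Proposition 2.1

We use a hyperbolic cosine supermartingale, as in Pinelis (1994). By (A.1) with $a=0$,

$$\|\tilde x_{k+1}\|^2\le\|x_k\|^2+\alpha_k^2b^2-2\alpha_k\langle x_k,\xi_i\rangle,$$

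where $i$ is the sampled minibatch. The right side lies between $(\|x_k\|-\alpha_kb)^2$ and $(\|x_k\|+\alpha_kb)^2$, and its conditional mean is their midpoint. For $\lambda>0$, the function $u\mapsto\cosh(\lambda\sqrt u)$ is convex and increasing on $[0,\infty)$. Hence

$$\mathbb E_k\cosh(\lambda\|\tilde x_{k+1}\|)\le\cosh(\lambda\|x_k\|)\cosh(\lambda\alpha_kb).$$

Using (SCA) and $\cosh u\le e^{u^2/2}$, we see that

$$\cosh(\lambda\|x_k\|)\exp\Big(-\sum_{j<k}\big(\tfrac12\lambda^2b^2\alpha_j^2+\lambda\epsilon_j\big)\Big)$$

is a nonnegative supermartingale. Take $\lambda=K^{-\nu}$. By (2.2) and $\nu>0$, the sum in the exponent is bounded uniformly over $k\le K$ and $K\ge1$. The maximal inequality for nonnegative supermartingales proves the claim. $\square$

### A.2 Proof of Theorem 2.2

The key step is the following error bound.

**Lemma A.1.** *For every $\rho\ge1$ there is a constant $B_\rho\ge\alpha_0$ such that, for all $x$ and $\alpha>0$,*

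$$\operatorname{dist}(x,\mathcal X^*)^2\le\Big(\max_iD_i+(1+b^2)\alpha^2\Big)\Big(\frac{4\|x\|^2}{\rho^2}+\frac{B_\rho}\alpha\Big).$$

*Proof.* Denote the first factor by $E$. Put $u\triangleq\sqrt{2E}/\rho$ and $M_\rho\triangleq\max_i\max_{\|w\|\le\rho}h_i(w)$. We have $\|x-y_i\|\le\sqrt{D_i}+\alpha b\le u\rho$.

For every $i$, the point $x'\triangleq x/(1+u)$ is the convex combination

$$x'=\frac1{1+u}\,y_i+\frac u{1+u}\cdot\frac{x-y_i}u.$$

Since $\sqrt E\le E/\alpha$, convexity and $h_i\ge0$ give

$$h_i(x')\le h_i(y_i)+uM_\rho\le\Big(\frac12+\frac{\sqrt2M_\rho}\rho\Big)\frac E\alpha.$$

Averaging over $i$ and using Assumption 4 gives the same upper bound for $c_1\operatorname{dist}(x',\mathcal X^*)^2$. Finally,

$$\operatorname{dist}(x,\mathcal X^*)^2\le2u^2\|x\|^2+2\operatorname{dist}(x',\mathcal X^*)^2.\qquad\square$$

Write $d_k\triangleq\operatorname{dist}(x_k,\mathcal X^*)$ and $\tilde d_k\triangleq\operatorname{dist}(\tilde x_k,\mathcal X^*)$.

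Suppose first that $\nu\ge1/2$. Then either $\beta=0$, or $\gamma>0$ and $\nu=1-p\beta$. In both cases $\chi\ge2\nu>0$, and Proposition 2.1 gives $\mathbb Ed_k^2=\mathcal O(k^{2\nu})$. This proves the theorem in that case.

Assume from now on that $\nu<1/2$, which forces $\beta>0$. Below, $C$ does not depend on $\rho$, while $C_\rho$ may. Neither depends on the integers $K\ge2$ and $l\ge1$, which we now fix. Define

$$\mathcal E_k\triangleq\Big\{\max_{j\le k}\|x_j\|\le lK^\nu\Big\},\qquad T_1\triangleq\frac{4K^{2\nu}}{\rho^2}+\frac{B_\rho}{\alpha_K},\qquad T\triangleq l^2T_1\ge1.$$

**Step 1: a fourth-moment recursion.** Let $k<K$ and work on $\mathcal E_k$. Let $I$ indicate that the sampled minibatch $i$ maximizes $D_i$, so that $\mathbb E_kI\ge\pi$. Take $a$ in (A.1) to be the projection of $x_k$ onto $\mathcal X^*$. Lemma A.1 yields

$$\tilde d_{k+1}^2\le(1-I/T)d_k^2+Y+C\alpha_k^2,\qquad Y\triangleq-2\alpha_k\langle\xi_i,x_k-a\rangle.$$

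Here $\mathbb E_kY=0$ and $|Y|\le2b\alpha_kd_k$. Using $(1-I/T)^2\le1-I/T$ and $2d_k^2|Y|\le d_k^4/2+2Y^2$, we obtain

$$\begin{aligned}\mathbb E_k\big[((1-I/T)d_k^2+Y)^2\big]&\le\Big(1-\frac\pi{2T}\Big)d_k^4+12b^2\alpha_k^2d_k^2\\&\le\Big(\Big(1-\frac\pi{4T}\Big)d_k^2+8b^2\alpha_k^2\Big)^2.\end{aligned}$$

Also, (SCA) gives

$$d_{k+1}^2\le\Big(1+\frac\pi{8T}\Big)\tilde d_{k+1}^2+\Big(1+\frac{8T}\pi\Big)\epsilon_k^2.$$

Set $\Delta_k^{(l)}\triangleq(\mathbb E[d_k^4\mathbf 1_{\mathcal E_k}])^{1/2}$. Since $\mathcal E_{k+1}\subset\mathcal E_k$, Minkowski's inequality implies

$$\Delta_{k+1}^{(l)}\le\Big(1-\frac\pi{8T}\Big)\Delta_k^{(l)}+C(\alpha_k^2+T\epsilon_k^2).$$

Iterate from $k=\lceil K/2\rceil$, where $\Delta_k^{(l)}\le l^2K^{2\nu}$. This gives

$$\Delta_K^{(l)}\le l^2K^{2\nu}e^{-\pi K/(24T)}+C(T\alpha_K^2+T^2\epsilon_K^2).\tag{A.2}$$

Because $\beta\le2\nu$, we have $T\le C_\rho l^2K^{2\nu}$. Choose an integer $N$ with $N(1-2\nu)\ge2$. The inequality $e^{-u}\le N!\,u^{-N}$ bounds the first term of (A.2) by $C_\rho l^{2N+2}/K$.

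**Step 2: removing the truncation.** Split according to the interval $[l-1,l)$ that contains $K^{-\nu}\max_{j\le K}\|x_j\|$. The Cauchy–Schwarz inequality and Proposition 2.1 give

$$\mathbb Ed_K^2\le C\sum_{l\ge1}e^{-l/2}\Delta_K^{(l)}\le\frac{C_\rho}K+C(T_1\alpha_K^2+T_1^2\epsilon_K^2).$$

Since $p\ge3/2$, we have $\epsilon_K^2/\alpha_K^2\le C\alpha_K$. Therefore

$$\mathbb Ed_K^2\le C_\rho K^{-\beta}+\frac C{\rho^2}\big(K^{2\nu-2\beta}+\gamma^2K^{4\nu-2p\beta}\big).$$

**Step 3: comparing exponents.** We already know that $2\nu-2\beta\le\chi$. When $\gamma>0$, we also have $4\nu-2p\beta\le\chi$:

- If $\nu=\beta/2$, the left side is at most $-\beta$.
- If $\nu=1/2-\beta$, then $p\beta\ge1-\nu$, so the left side is at most $1-6\beta$.
- If $\nu=1-p\beta$, the left side equals the last entry of (2.3), because $\nu<1/2$.

Thus $\mathbb Ed_K^2\le C_\rho K^{-\beta}+C\rho^{-2}K^\chi$. Taking $\rho=1$ proves assertion (i). Letting $K\to\infty$ and then $\rho\to\infty$ proves assertion (ii). $\square$

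## B Proofs for the Results in Section 3

All examples have $r=0$. We repeatedly use the following observation.

**(P)** The solution of a proximal subproblem does not change when we add a nonnegative convex function that vanishes at that solution.

For $j\ge1$, define

$$g_j(t,y)\triangleq y-\frac tj-2^j,\qquad\omega_j\triangleq\frac{2^j}j.$$

On $\mathbb R^3$, with coordinates $(q,t,y)$, put

$$\Gamma\triangleq\big(\max_jg_j\big)_+,\qquad Q\triangleq(|q|-t-y)_+,\qquad\mathcal A\triangleq\{\Gamma=Q=0\}.$$

The set $\mathcal A$ contains the origin. Each $g_j$ is $\sqrt2$-Lipschitz, and $(q,\ t+\Gamma+Q,\ y-\Gamma)\in\mathcal A$. Consequently

$$\tfrac12\Gamma^2\le\operatorname{dist}((q,t,y),\mathcal A)^2\le3(\Gamma^2+Q^2).\tag{B.1}$$

In the finite-sum examples, $s$ is uniform on $\{1,\dots,n\}$ with $n\triangleq2m$. Let $N_{k,s}$ be the fraction of the $k$th minibatch equal to $s$. Every minibatch misses at least one index.

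Let $Z\triangleq\{z\in\mathbb R^n:\sum_sz_s=0\}$, regarded as a Euclidean space of dimension $n-1$. The steep penalties are

$$G_s(t,y,z)\triangleq\sum_{j\ge1}\big(g_j(t,y)-\omega_jz_s\big)_+^2,\qquad z\in Z.$$

On the ball of radius $\rho$, the $j$th bracket is at most $2\rho-2^j(1-\rho/j)$, which is negative for large $j$. The sum is therefore locally finite, and $G_s$ is real-valued, convex and continuously differentiable. By Jensen's inequality,

$$\frac1n\sum_sG_s\ge\sum_j(g_j)_+^2\ge\Gamma^2.\tag{B.2}$$

For $\kappa\ge0$ and $\theta\in(0,1]$, define

$$w(t)\triangleq\min_{j\ge1}\Big\{\frac tj+2^j+\theta\omega_j2^{-\kappa j}\Big\}.$$

This function is concave, nondecreasing and $1$-Lipschitz, with $w(t)\le t+4$. It has finitely many affine pieces on each bounded interval. In the finite-sum examples, the iterates will travel along its graph.

### B.1 Auxiliary Lemmas

**Lemma B.1.** *Let $\eta\in(0,1)$. There is $C_0\ge1$, depending only on $\eta$ and $\kappa$, such that the following assertions hold for $t\ge0$ and $y=w(t)$:*

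*(i) If $g_j(t,y)>-2^j$, then $\omega_j\ge(1+t)^{1-\eta}/C_0$.*

*(ii) For all $j$, $g_j(t,y)\le\omega_ja(t)$, where $a(t)\triangleq C_0\theta(1+t)^{-\kappa(1-\eta)}$.*

*(iii) $\Gamma\ge\theta(1+t)^{1-\eta-\kappa}/C_0$.*

*Proof.* The hypothesis of (i) gives $t/j<y\le t/(j+1)+2^{j+2}$. Hence $1+t\le9j^3\omega_j$. Assertion (i) follows because $j^3\omega_j^{-\eta}$ is bounded.

Assertion (ii) is trivial if $g_j\le0$. Otherwise, combine $g_j\le\theta\omega_j2^{-\kappa j}$ with $2^j\ge\omega_j$ and (i), enlarging $C_0$.

For (iii), take an index $j$ attaining the minimum in $w(t)$. Then $g_j=\theta\omega_j2^{-\kappa j}$ and $2^j\le y\le4(1+t)$. Apply (i) and enlarge $C_0$ again. $\square$

The next lemma produces the displacement that hides the penalties.

**Lemma B.2.** *Let $\beta\in[0,1/2)$ and $\eta,\delta\in(0,1)$. There are real-valued convex functions $u_1,\dots,u_n$ on $\mathbb R^n\times Z$ and a constant $c>0$ with the following properties:*

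*(i) $\frac1n\sum_s\big(u_s(v,z)-u_s(0,0)\big)\ge c\|(v,z)\|^2$ for all $(v,z)$.*

*(ii) With probability at least $1-\delta$, the exact run on these components from $(0,0)$ satisfies*

$$z_{k+1,s}\ge ck^{-\beta(1+\eta)}\qquad\text{for all }k\ge1\text{ and all }s\text{ with }N_{k,s}>0.$$

*Proof.* Assume first that $\beta>0$. Let $M\triangleq2mn$ and $\psi(a)\triangleq\psi_0(a)_+^{1+\eta}$, with $\psi_0>0$ chosen below. We analyze the exact run on

$$u_s^0(v,z)\triangleq-v_s+\frac3{2n}\|v\|_1+\|z\|+M\big(\psi(v_s)-z_s\big)_+.$$

**Step 1: a dominating walk.** Set $\bar v_{1,s}=0$ and

$$\bar v_{k+1,s}=\Big(\bar v_{k,s}+\alpha_k\big(N_{k,s}-\tfrac3{2n}\big)\Big)_+.$$

Then $\bar v_{k+1,s}$ is the maximum of zero and the sums $\sum_{i=j}^k\alpha_i(N_{i,s}-\frac3{2n})$ over $j\le k$.

For one such sum, write $A_1=\sum_{i=j}^k\alpha_i$ and $A_2=\sum_{i=j}^k\alpha_i^2$. The ratio $A_2/A_1$ is largest at $j=1$, so it is at most $\alpha_k/(1-2\beta)$. Since $\mathbb EN_{i,s}=1/n$, Hoeffding's inequality bounds the probability that the sum exceeds $x>0$ by

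$$\exp\Big(-\frac{2(x+A_1/(2n))^2}{A_2}\Big)\le\exp\Big(-\frac{4(1-2\beta)x}{n\alpha_k}\Big).$$

A union bound over $j,k,s$ gives a constant $V$ such that, with probability at least $1-\delta$,

$$\bar v_{k+1,s}\le V_k\triangleq V\alpha_k\ln(k+1)\qquad\text{for all }k,s.$$

We work on this event. Since $\beta>0$, we can choose $\psi_0$ so small that

$$\psi(V_k)\le\frac{\alpha_k}{16n}\quad\text{and}\quad M\psi'(V_k)\le\frac18\qquad\text{for all }k.$$

**Step 2: the variable $v$.** By the optimality conditions, $v_{k+1,s}$ is obtained by soft thresholding

$$v_{k,s}+\alpha_kN_{k,s}\big(1-M\lambda_s\psi'(v_{k+1,s})\big)$$

at level $3\alpha_k/(2n)$, for some $\lambda_s\in[0,1]$.

Suppose $0\le v_{k,s}\le\bar v_{k,s}$. Since $\psi'\ge0$, we get $v_{k+1,s}\le\bar v_{k+1,s}\le V_k$. The factor in parentheses is then at least $7/8$, so $v_{k+1,s}\ge0$ and the induction continues. If $N_{k,s}>0$, then $N_{k,s}\ge1/m$, and

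$$v_{k+1,s}\ge\frac{7\alpha_k}{8m}-\frac{3\alpha_k}{4m}=\frac{\alpha_k}{8m}.$$

**Step 3: the variable $z$.** Put $b_s\triangleq\psi(v_{k+1,s})\le\alpha_k/(16n)$. The point $z_{k+1}$ minimizes over $Z$ the function

$$\Psi(z)\triangleq\|z\|+M\sum_sN_{k,s}(b_s-z_s)_++\frac{\|z-z_k\|^2}{2\alpha_k}.$$

Let $e\in Z$ have entry $1-n$ at an index missing from the minibatch, and entry $1$ elsewhere. Then $\|e\|\le n$.

Assume inductively that $\|z_k\|\le\alpha_k/2$. All hinge terms with $N_{k,s}>0$ vanish at $\alpha_ke/(16n)$. Hence

$$\|z_{k+1}\|\le\Psi\Big(\frac{\alpha_ke}{16n}\Big)\le\frac{\alpha_k}{16}+\frac12\Big(\frac9{16}\Big)^2\alpha_k\le\frac{\alpha_k}4\le\frac{\alpha_{k+1}}2.$$

Suppose $z_{k+1,s}<b_s$ for some $s$ with $N_{k,s}>0$. The directional derivative of $\Psi$ at $z_{k+1}$ along $e$ would then be at most $n-M/m+3n/4<0$, which is impossible. Thus

$$z_{k+1,s}\ge b_s\ge\psi\Big(\frac{\alpha_k}{8m}\Big)\qquad\text{whenever }N_{k,s}>0.$$

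**Step 4: growth.** On our event, $\|(v_k,z_k)\|\le B$ for a deterministic $B\ge1$. Set

$$u_s\triangleq u_s^0+\big(\|(v,z)\|-B\big)_+^2.$$

By (P), the run is unchanged on this event, which proves (ii). The average of $u_s^0(v,z)-u_s^0(0,0)$ is at least $\|(v,z)\|/(2n)$. Together with the added term, this proves (i).

For $\beta=0$, take instead

$$u_s^0(v,z)\triangleq\|v\|_1+\|z\|+M\Big(\frac{\alpha_0}{16n}-z_s\Big)_+.$$

Then $v_k=0$ for all $k$, and Step 3 gives $z_{k+1,s}\ge\alpha_0/(16n)$ whenever $N_{k,s}>0$. Step 4 also applies, because Jensen's inequality shows that the average hinge term is smallest at $z=0$. $\square$

**Lemma B.3.** *Let $\beta\in[0,1/2)$, and let $\bar\zeta_1,\bar\zeta_2,\dots$ be independent averages of $m$ independent uniform signs. Consider either of two cases:*

*(a) $e_k=0$ and $\nu_0=1/2-\beta$;*

*(b) $e_k=\epsilon_k$, $\gamma>0$ and $\nu_0=1-p\beta>1/2-\beta$.*

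*Put $W_k\triangleq\sum_{i\le k}(\alpha_i\bar\zeta_i+e_i)$ and $W_k^*\triangleq\max_{i\le k}|W_i|$. For each $\eta\in(0,1)$, almost surely $W_k^*\ge(k/2)^{\nu_0(1-\eta)}$ for all large $k$.*

*Proof.* The probability that $|W_k|\le k^{\nu_0(1-\eta)}$ is $\mathcal O(k^{-\eta\nu_0})$ in case (a), by the Berry–Esseen theorem. In case (b), $W_k$ has mean of order $k^{\nu_0}$, and Chebyshev's inequality bounds this probability by $\mathcal O(k^{1-2\beta-2\nu_0})$. Apply the Borel–Cantelli lemma along the powers of two, and use that $W_k^*$ is nondecreasing. $\square$

### B.2 Proof of Theorem 3.1

Either $\chi=2\nu-2\beta$, or $\gamma>0$ and $\chi$ equals the last entry of (2.3). We give one construction for each case. In both, $\eta\in(0,1)$ will be taken small.

#### B.2.1 The Case $\chi=2\nu-2\beta$

Since $\chi>-\beta$, we have $\nu>\beta/2$, and hence $\beta<1/2$. One of the cases of Lemma B.3 therefore applies with $\nu_0=\nu$. Let $e_k$ be as in that case.

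**The problem.** Set

$$\kappa\triangleq\frac{\beta(1+\eta)}{\nu(1-\eta)^2},\qquad H\triangleq1+\gamma\alpha_0^{p-1},$$

$$\mathcal K\triangleq\{(q,t,y):|q|\le t+y,\ y\le w(t)\}.$$

The parameter $\theta$ in $w$ will be chosen last. Let $d_{\mathcal K}$ be the distance from $(q,t,y)$ to $\mathcal K$. Take $u_s$ from Lemma B.2, with $\delta/2$ in place of $\delta$. For $x=(q,t,y,v,z)$, which has dimension $4m+2$, define

$$\varphi(x;s)\triangleq-(-1)^sq+Hd_{\mathcal K}+d_{\mathcal K}^2+u_s(v,z)+G_s(t,y,z).$$

Assumptions 1 and 3 are immediate. The linear terms average to zero, and $Q\le\sqrt3\,d_{\mathcal K}$. By (B.2) and Lemma B.2(i),

$$\phi(x)-\phi(0)\ge Q^2/3+\Gamma^2+c\|(v,z)\|^2.$$

The left side vanishes on $\mathcal A\times\{(0,0)\}$, since $\mathcal A\subset\mathcal K$. Thus $\mathcal X^*=\mathcal A\times\{(0,0)\}$, and (B.1) gives Assumption 4.

On $\mathcal X^*$, the gradients of $d_{\mathcal K}^2$ and $G_s$ vanish. The remaining terms have uniformly bounded subgradients there, so Assumption 2 holds.

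**The run.** Start at $(0,0,w(0),0,0)$. At iteration $k$, add $e_k$ to the $q$-coordinate and apply the exact proximal mapping. This satisfies (SCC), and it is the exact algorithm when $e_k=0$.

We first study the *reference run*, defined in the same way with the terms $G_s$ deleted. Its blocks $(q,t,y)$ and $(v,z)$ evolve separately.

Let $\bar\zeta_k$ be the minibatch average of $(-1)^s$, and put $\sigma_k\triangleq\alpha_k\bar\zeta_k+e_k$. The proximal mapping of $\alpha_k(Hd_{\mathcal K}+d_{\mathcal K}^2)$ equals the projection onto $\mathcal K$ at points within distance $H\alpha_k$ of $\mathcal K$. Since $|\sigma_k|\le H\alpha_k$, the first block is updated by projecting $(q_k+\sigma_k,t_k,y_k)$ onto $\mathcal K$. This set is locally polyhedral, so

$$(q,t,y)_{k+1}=(q_k+\sigma_k,t_k,y_k)+\lambda_k(-\tau_k,1,1)+\sum_j\mu_{k,j}\big(0,\tfrac1j,-1\big),\tag{B.3}$$

where $\lambda_k,\mu_{k,j}\ge0$ and $|\tau_k|\le1$. All $\mu_{k,j}$ vanish if $y_{k+1}<w(t_{k+1})$.

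We claim that $y_k=w(t_k)$ for every $k$. If this held at $k$ and failed at $k+1$, then (B.3) and the Lipschitz bound on $w$ would give

$$y_{k+1}=w(t_k)+\lambda_k\ge w(t_k+\lambda_k)=w(t_{k+1}),$$

a contradiction.

By (B.3), $t_k$ is nondecreasing and $\sum_{i\le k}\lambda_i\le t_{k+1}$. It follows that

$$|W_k|\le|q_{k+1}|+\sum_{i\le k}\lambda_i\le3t_{k+1}+4.$$

Hence $1+t_{k+1}\ge\max\{1,W_k^*/4\}$. By Lemma B.3, there is $c'>0$, *independent of $\theta$*, such that with probability at least $1-\delta/2$,

$$1+t_{k+1}\ge c'k^{\nu(1-\eta)}\qquad\text{for all }k\ge1.\tag{B.4}$$

**The penalties are never felt.** Intersect this event with the event in Lemma B.2(ii). The intersection has probability at least $1-\delta$. On it, the choice of $\kappa$ gives

$$a(t_{k+1})\le C_0\theta(c')^{-\kappa(1-\eta)}k^{-\beta(1+\eta)}.$$

Choose $\theta$ so small that the right side is at most $ck^{-\beta(1+\eta)}$. Lemmas B.1(ii) and B.2(ii) then imply

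$$g_j(t_{k+1},y_{k+1})\le\omega_jz_{k+1,s}\qquad\text{for all }j\text{ and all }s\text{ with }N_{k,s}>0.$$

Thus every sampled $G_s$ vanishes at the next reference iterate. By (P) and induction, the actual run equals the reference run on this event.

**The distance.** Proposition 2.1 and the Borel–Cantelli lemma give $1+t_k\le k^{\nu(1+\eta)}$ for all large $k$, almost surely. Combine this with (B.4), Lemma B.1(iii) and (B.1). With probability at least $1-\delta$, for all large $k$,

$$\operatorname{dist}(x_k,\mathcal X^*)\ge c''k^{\nu(1-\eta-\kappa)-\eta\nu|1-\eta-\kappa|}$$

with a constant $c''>0$. As $\eta\to0$, the exponent tends to $\nu-\beta=\chi/2$. Choosing $\eta$ so that it exceeds $\chi'/2$ completes this case.

#### B.2.2 The Case $\chi=\min\{2-2p\beta,\ 4-6p\beta\}$

Here $\gamma>0$. Put $\nu_0\triangleq1-p\beta$, which is positive because $\chi>-\beta$. Then $\chi=2\min\{\nu_0,3\nu_0-1\}$. Set

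$$\kappa\triangleq\max\Big\{0,\ \frac{1-\nu_0}{\nu_0(1-\eta)}-1\Big\}.$$

**The problem.** On $\mathbb R^2\times Z$, take $\varphi(\cdot;s)\triangleq G_s$. Then

$$\mathcal X^*=\{(t,y,z):g_j(t,y)\le\omega_jz_s\text{ for all }j,s\}.$$

Lowering $y$ by the largest violation of these inequalities reaches $\mathcal X^*$. Hence Assumption 4 holds with $c_1=1/n$. All component gradients vanish on $\mathcal X^*$, and Assumptions 1–3 follow.

Since $\min_sz_s\le0$, every solution has $\Gamma=0$. Therefore $\operatorname{dist}(x,\mathcal X^*)\ge\Gamma/\sqrt2$.

**The run.** Take $\theta\le1/(nC_0)$, and prescribe

$$t_1=0,\qquad t_{k+1}=t_k+\epsilon_k/4,\qquad y_k=w(t_k),\qquad a_k\triangleq a(t_k)\le1/n.$$

Let $z_1=0$ and $\hat z_k\triangleq(a_{k+1}/a_k)z_k$. Define $z_{k+1}$ as the minimizer over $Z$ of

$$\overline\varphi_k(t_{k+1},y_{k+1},z)+\frac{\|z-\hat z_k\|^2}{2\alpha_k}.$$

We must verify (SCC). Put

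$$\mu_{s,j}\triangleq2\alpha_kN_{k,s}\big(g_j(t_{k+1},y_{k+1})-\omega_jz_{k+1,s}\big)_+,\qquad\Omega\triangleq\sum_{s,j}\omega_j\mu_{s,j}.$$

The optimality condition on $Z$ reads

$$z_{k+1,s}=\hat z_{k,s}+\sum_j\omega_j\mu_{s,j}-\Omega/n.\tag{B.5}$$

We have $\max_sz_{k,s}\le a_k$ by induction. Indeed, if $\mu_{s,j}>0$ for some $j$, Lemma B.1(ii) gives $z_{k+1,s}\le a_{k+1}$. Otherwise (B.5) gives $z_{k+1,s}\le\hat z_{k,s}\le a_{k+1}$.

The entries of $z_k$ sum to zero. They therefore lie in $[-(n-1)a_k,a_k]$, and $\|z_k\|\le2na_k$. Applying (B.5) at an index missing from the minibatch gives $\Omega\le n^2a_{k+1}$.

If $\mu_{s,j}>0$, then $g_j>\omega_jz_{k+1,s}\ge-2^j$, so Lemma B.1(i) applies. Consequently

$$\sum_{s,j}\mu_{s,j}\le C_0^2n^2\theta(1+t_{k+1})^{-(1+\kappa)(1-\eta)}\le C\theta\epsilon_k,$$

with $C$ independent of $\theta$ and $k$. The last step uses $t_{k+1}\ge k\epsilon_k/4$, $\epsilon_k=\gamma\alpha_0^pk^{\nu_0-1}$ and the choice of $\kappa$.

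Now consider the residual $\alpha_k\nabla\overline\varphi_k(x_{k+1})+x_{k+1}-x_k$. Its $(t,y)$-part has norm at most $\sqrt2(C\theta+1/4)\epsilon_k$. Its $z$-part is $\hat z_k-z_k$, and

$$\|\hat z_k-z_k\|\le2n(a_k-a_{k+1})\le nC_0\kappa\theta\epsilon_k/2.$$

For small $\theta$, criterion (SCC) therefore holds at every iteration and on every sample path.

**The distance.** Since $t_k$ has order $k^{\nu_0}$, Lemma B.1(iii) gives

$$\operatorname{dist}(x_k,\mathcal X^*)\ge c''k^{\nu_0(1-\eta-\kappa)}$$

for some $c''>0$. As $\eta\to0$, the exponent tends to $\min\{\nu_0,3\nu_0-1\}=\chi/2$. This completes the proof of Theorem 3.1. $\square$

### B.3 Proof of Corollary 3.2

By Theorems 2.2 and 3.1, the guarantee in (i) holds exactly when $\chi=-\beta$. The guarantee in (ii) holds exactly when $\chi\le0$.

For (i), the second and third entries of (2.3) give $\beta\ge1/3$ and $\beta\ge2/(2p+1)$. The latter implies $4-6p\beta\le(2-2p)\beta\le-\beta$, so the last entry adds no condition.

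For (ii), the last three entries give $\beta\ge1/4$, $\beta\ge1/(p+1)$ and $\beta\ge2/(3p)$. $\square$

### B.4 Proof of Theorem 3.3

**The problem.** A sample is a pair $(\zeta,J)$, consisting of a uniform sign and an independent positive integer. Let $\bar\zeta_k$ be the minibatch average of the signs. Put $W_k\triangleq\sum_{i\le k}\alpha_i\bar\zeta_i$ and $W_k^*\triangleq\max_{i\le k}|W_i|$.

We have $\mathbb EW_k^2\to\infty$ and $\mathbb EW_k^4\le3(\mathbb EW_k^2)^2$. The Paley–Zygmund inequality and Kolmogorov's zero–one law give $W_k^*\to\infty$ almost surely. Choose integers $1\le k_1<k_2<\cdots$ with

$$\mathbb P\{W_{k_j}^*\le16^j\}\le2^{-j}.$$

Define the law of $J$ by $\mathbb P\{J>j\}=2^{-j}/(mk_{j+1})$ for $j\ge1$. Then $\pi_j\triangleq\mathbb P\{J=j\}$ is positive for every $j$. For $x=(q,t,y)$, set

$$\varphi(x;\zeta,J)\triangleq-\zeta q+Q+Q^2+\pi_J^{-1}(g_J)_+^2.$$

The objective is $\phi=Q+Q^2+\sum_j(g_j)_+^2$. On a bounded set, only finitely many $g_j$ take positive values, which gives Assumptions 1 and 3. By (B.1), $\mathcal X^*=\mathcal A$ and Assumption 4 holds with $c_1=1/3$. All component subgradients on $\mathcal X^*$ have norm at most $1+\sqrt3$, which gives Assumption 2.

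**The run.** Start at the origin. The optimality conditions have the form (B.3), with $\sigma_k=\alpha_k\bar\zeta_k$ and the following properties:

- $\tau_k\in\partial|\cdot|(q_{k+1})$ and $\lambda_k\ge0$, with $\lambda_k\ge\alpha_k$ if $Q(x_{k+1})>0$.
- $\mu_{k,j}\ge0$, with $\mu_{k,j}>0$ only if $j$ occurs in the minibatch and $g_j(t_{k+1},y_{k+1})>0$.

In particular, $t_k$ is nondecreasing and $y_{k+1}\le\sum_{i\le k}\lambda_i\le t_{k+1}$.

If $Q(x_{k+1})=0$, then $|q_{k+1}|\le2t_{k+1}$. If $Q(x_{k+1})>0$, then $\lambda_k\ge|\sigma_k|$, so $|q_{k+1}|\le|q_k|$. By induction $|q_k|\le2t_k$ for all $k$, and therefore

$$W_k^*\le3t_{k+1}.\tag{B.6}$$

Next, we claim that

$$y_{k+1}\ge t_{k+1}/j\quad\text{if no index larger than }j\text{ occurs in the first }k\text{ minibatches}.\tag{B.7}$$

If some $\mu_{k,i}>0$, then $i\le j$ and $g_i(t_{k+1},y_{k+1})>0$, which gives the inequality. Otherwise $(t,y)$ moves by $\lambda_k(1,1)$, which preserves it. The claim follows by induction.

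**The distance.** By the Borel–Cantelli lemma, almost surely the following holds for all large $j$: we have $W_{k_j}^*>16^j$, and no index larger than $j$ occurs in the first $k_{j+1}$ minibatches. For such $j$ and $k_j\le k\le k_{j+1}$, (B.6) and (B.7) give

$$g_{2j}(t_{k+1},y_{k+1})\ge\frac{W_k^*}{6j}-4^j\ge\frac{W_k^*}{12j}.$$

Since $j\le\ln W_k^*/\ln16$, inequality (B.1) shows that almost surely, for all large $k$,

$$\operatorname{dist}(x_{k+1},\mathcal X^*)\ge\frac{W_k^*}{7\ln W_k^*}.$$

The right side tends to infinity. For polynomial stepsizes with $\beta<1/2$, Lemma B.3(a) gives $W_k^*\ge k^{1/2-\beta-o(1)}$ almost surely, which proves the last assertion. $\square$
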